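# MESH DEPENDENCE OF ROW-ACTION METHODS FOR BURG'S ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman's algorithm and the closed-form "hybrid" algorithm of Censor, De Pierro and Iusem are applied to a moment problem for Burg's entropy on the $d$-dimensional torus, discretized on $n$ grid points. The rows are linearly independent $C^2$ functions, and the continuous problem is assumed to have a positive continuous solution. We determine how fast the number of steps needed for a fixed accuracy can grow with $n$. It is always $O(n)$. When each row has constant sign, it is bounded for $d\le2$, while for $d\ge3$ suitable problems and starting points force order $n$ under every control and underrelaxation. When rows may change sign, the unrelaxed cyclic Bregman algorithm can need order $n$ steps already for $d=1$ and $d=2$. In the continuum it then converges to a nonintegrable function, although the solution is a constant. Adjoining an upper bound that exceeds the maximum of the solution, and enforcing it after every step, keeps the number of steps bounded in all dimensions.

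## 1. INTRODUCTION

Burg's entropy $\sum_j\log x_j$ was introduced for estimating a power spectrum from a few covariances [6], and is also used in multidimensional spectral analysis and image processing (see, e.g., [10,12,16]). In these applications the $x_j$ are samples of a function. The number of constraints is fixed by the experiment, while the number $n$ of samples is chosen by the user.

Two row-action methods are available for maximizing this entropy. The first is Bregman's method [5], used for two-dimensional spectra in [10] and analyzed for equality constraints in [8]. Censor, De Pierro and Iusem [7] extended the analysis to inequalities and underrelaxation. They also introduced the second method, the hybrid algorithm, whose step is explicit but requires a sign condition on the constraints.

The analysis in [7] rests on the fact that the iterates stay in a compact subset of the open orthant. This subset depends on $n$. We ask whether the algorithms are nevertheless *mesh independent*, in the sense familiar from Newton's method [1]: does the number of steps stay bounded when the grid is refined? We have not found this question in the literature.

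Linear convergence of Bregman's method for a fixed problem is studied in [9,11,13]. Local rates do not answer our question, because the problems considered here are uniformly well conditioned near their solutions. The global theory in [2,11] assumes that the conjugate of the objective has an open domain. The dual function of the continuous problem does not have this property, since it can be finite on the boundary of its domain.

The continuous problem itself is well understood. For covariance data coming from a positive spectrum, its solution is a positive function if $d\le2$, but may contain a singular measure if $d\ge3$ [4,12,16]. The latter phenomenon corresponds to condensation in the spherical model [3]. It is also known that the discrete solutions converge as the grid is refined [16, Theorem 2.6]. These results concern solutions and not iterates. In all of our examples the solution is smooth and positive, and the difficulty is created by the algorithm.

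Under the assumptions of Section 2, we obtain the following worst-case orders for the number of steps to a fixed accuracy.

| | $d\le2$ | $d\ge3$ |
|---|---|---|
| Either algorithm, under the sign condition | $1$ | $n$ |
| Bregman's algorithm, arbitrary signs | $n$ | $n$ |
| Either algorithm, with an inactive bound $x\le Q$ enforced after each step | $1$ | $1$ |

Thus the sign condition, imposed in [7] to obtain a formula, also secures mesh independence in dimensions one and two. A step costs at least order $n$ operations in our examples, so the table separates linear from quadratic total work.

There are two mechanisms of failure. For $d\ge3$ a row can satisfy its constraint by piling mass on a few grid points, where the next row replaces it by a different amount. This is related to the known stalling of coordinate descent on nonseparable nonsmooth problems (see, e.g., [17]). For $d\le2$ every projection exists even in the continuum and no single step can stall in this way, but four rows can cooperate to sharpen the peaks of the iterates indefinitely.

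## 2. BREGMAN'S ALGORITHM AND THE HYBRID ALGORITHM ON A GRID

Let $T=(\mathbb R/2\pi\mathbb Z)^d$, and let $G_N$ consist of the $n=N^d$ points whose coordinates are multiples of $2\pi/N$. Write $\int f$ and $\int_Nf$ for the means of $f$ over $T$ and over $G_N$. The value $N=\infty$ refers to $T$ itself.

Fix linearly independent *rows* $a_1,\dots,a_m\in C^2(T)$, a vector $b\in\mathbb R^m$ and a set $I\subseteq\{1,\dots,m\}$. The problem is
$$\max\int_N\log x\quad\text{s.t.}\quad \int_Na_ix\le b_i\ \ (i\in I),\qquad \int_Na_ix=b_i\ \ (i\notin I),\qquad x>0. \tag{1}$$
Put $P_z=\sum_iz_ia_i$ and $Z=\{z\mid z_i\ge0\text{ for } i\in I\}$. Two assumptions are made throughout.

(*i*) No constraint has $a_i\le0\le b_i$. Such an inequality would be void.

(*ii*) There is $z^*\in Z$ with $P_{z^*}>0$ on $T$ such that $x^*=1/P_{z^*}$ is feasible for $N=\infty$, with equality in constraint $i$ whenever $z_i^*\ne0$.

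Assumption (*ii*) is the Kuhn–Tucker condition for a positive continuous solution $x^*$. The *sign condition* of [7] reads
$$b_i\neq0\quad\text{and}\quad b_ia_i\ge0\ \text{ on }T,\qquad 1\le i\le m. \tag{2}$$
Under (*i*) and (*ii*) it just says that each row has constant sign.

A start $z^0\in Z$ is *admissible* if $P_{z^0}>0$ on $T$. It does not depend on $N$. The control $\{i(k)\}$ is almost cyclic: every row is used in any $M$ consecutive steps.

Both algorithms keep $x^k=1/P_{z^k}$ on $G_N$. At step $k$, with $i=i(k)$, put
$$s_k=\int_Na_ix^k,\qquad g_k(t)=\int_N\frac{a_ix^k}{1-ta_ix^k}.$$
The function $g_k$ is strictly increasing on the interval where all denominators are positive. A number $\beta_k$ is chosen in this interval, and
$$z^{k+1}=z^k-c_ke^i,\qquad c_k=\min\{z_i^k,\beta_k\}\ \ (i\in I),\qquad c_k=\beta_k\ \ (i\notin I), \tag{3}$$
where $e^i$ is the $i$-th unit vector. Fix $\varepsilon>0$.

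**Algorithm 1 (underrelaxed Bregman algorithm).** With $\varepsilon\le\alpha_k\le1$, let $\beta_k$ solve $g_k(\beta_k)=\alpha_kb_i+(1-\alpha_k)s_k$.

**Algorithm 2 (hybrid algorithm).** Assume (2). With $\varepsilon\le\lambda_k\le1$, let
$$\beta_k=\lambda_k\Big(1-\frac{s_k}{b_i}\Big)\frac{\operatorname{sign}b_i}{\max_{G_N}|a_ix^k|}.$$

For large finite $N$ the range of $g_k$ is $\mathbb R$, $(0,\infty)$ or $(-\infty,0)$, according as $a_i$ changes sign, is nonnegative or is nonpositive. It contains $b_i$ by (*i*) and (*ii*), so Algorithm 1 is well defined.

From now on $N$ is sufficiently large, and finite unless otherwise stated. The positive constants $c,C$ may change from line to line. They and the threshold for $N$ may depend on the problem, $z^0$, $\varepsilon$ and $M$, but not on $k$ or on the particular control and relaxation parameters. The constants never depend on $N$. Put
$$\delta_k=\max_{G_N}|c_ka_ix^k|.$$

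**Proposition 1.** *For both algorithms:*

(a) $c_k\,(b_i-g_k(c_k))\ge0$.

(b) *If $c_k=\beta_k$ and $\delta_k\le1/2$, then $|b_i-s_k|\le C\delta_k(1+\int_Nx^k)$.*

(c) *If $c_k\ne\beta_k$, then $i\in I$, $z_i^{k+1}=0$ and $b_i-s_k>0$.*

*Proof.* In Algorithm 2 every denominator $1-\beta_ka_ix^k$ lies between $1$ and $s_k/b_i>0$. Hence in both algorithms $g_k(\beta_k)$ lies between $s_k=g_k(0)$ and $b_i$. Since $c_k$ lies between $0$ and $\beta_k$, (a) and (c) follow.

For (b), Algorithm 1 gives $\alpha_k|b_i-s_k|=|g_k(\beta_k)-g_k(0)|\le2\delta_k\int_N|a_i|x^k$. Algorithm 2 gives $\delta_k=\lambda_k|1-s_k/b_i|$. □

## 3. CONVERGENCE ANALYSIS FOR ALGORITHMS 1 AND 2

The dual objective, defined where $P_z>0$ on $G_N$, is the convex function
$$F_N(z)=\langle b,z\rangle-\int_N\log P_z,\qquad \partial_iF_N(z)=b_i-\int_N\frac{a_i}{P_z}.$$
A move from $z$ to $z'=z-te^i$ within this domain is a *descent step* if $t\,\partial_iF_N(z')\ge0$. Such a step goes downhill and does not pass the minimum on its line. A shortened descent step is again a descent step. By Proposition 1(a), both algorithms take descent steps.

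Let $\psi(t)=t/(1-t)+\log(1-t)$ for $t<1$. From $\psi'(t)=t/(1-t)^2$ we get $\psi(t)\ge\frac18\min\{1,t^2\}$. Therefore every descent step satisfies
$$\begin{aligned}F_N(z^k)-F_N(z^{k+1})&=c_k(b_i-g_k(c_k))+\int_N\psi(c_ka_ix^k)\\&\ge\frac18\int_N\min\{1,(c_ka_ix^k)^2\}.\end{aligned}\tag{4}$$

**Proposition 2.** *$F_N$ has a unique minimizer $\hat z_N$ over $Z$, and $\hat z_N\to z^*$. For all $z\in Z$ in the domain of $F_N$,*
$$F_N(z)-F_N(\hat z_N)\ge c\min\{|z-\hat z_N|,\,|z-\hat z_N|^2\}.$$

*Proof.* Take a closed ball $B$ about $z^*$ on which $P_z$ is uniformly positive on $T$. On $B$, $F_N\to F_\infty$ uniformly with two derivatives. The Hessian $(\int a_ia_l/P_z^2)$ of $F_\infty$ is positive definite, and $z^*$ minimizes $F_\infty$ over $Z\cap B$ by (*ii*).

Hence the $F_N$ are uniformly strongly convex on $B$, and their minimizers over $Z\cap B$ tend to $z^*$. This gives quadratic growth within a fixed distance of $\hat z_N$. Convexity gives linear growth beyond it. □

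The solution of (1) is $\hat x_N=1/P_{\hat z_N}$. Define
$$\Delta_k=F_N(z^k)-F_N(\hat z_N),\qquad E_k=\max_{G_N}|\log(x^k/\hat x_N)|.$$
Let $K_N(\eta)$ be the least $K$ such that $E_k\le\eta$ for all $k\ge K$.

By (4) and Proposition 2, any sequence of descent steps in $Z$ from $z^0$ satisfies
$$\Delta_k\le C,\qquad |z^k|\le C,\qquad x^k\ge c,\qquad |z^k-\hat z_N|^2\le C\Delta_k. \tag{5}$$
Since the rows are independent, it follows that
$$E_k\ge c|z^k-\hat z_N|,\qquad\text{and}\qquad E_k\le C\sqrt{\Delta_k}\ \text{ when }\Delta_k\le c. \tag{6}$$

The next argument follows the error-bound pattern of [13], with attention to the dependence on $n$. The factor $1/n$ is the one suggested by the self-concordance of $nF_N$ [14].

**Proposition 3.** *For both algorithms:*

(a) $\Delta_{k+M}\le\Delta_k/(1+c/n)$.

(b) *For every $Q>0$ there is $c_Q>0$, independent of $N$, such that $\Delta_{k+M}\le\Delta_k/(1+c_Q)$ whenever $x^k\le Q$ on $G_N$.*

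*Proof.* Let $\delta=\max\{\delta_l\mid k\le l<k+M\}$, $z'=z^{k+M}$ and $x'=x^{k+M}$. We first show that
$$\Delta_{k+M}\le C\min\{1,\delta^2\}. \tag{7}$$
By (5) we may assume that $\delta$ is below a small constant. We have
$$|x^l/x^{l+1}-1|\le\delta_l, \tag{8}$$
so $|x^l/x'-1|\le C\delta$ for all the steps considered.

Put $X=1+\int_Nx'$. For each $i$, apply Proposition 1 to the last of these steps that uses row $i$. Either $|\partial_iF_N(z')|\le C\delta X$, or else $i\in I$, $z_i'=0$ and $\partial_iF_N(z')\ge-C\delta X$. Since $\hat z_N\in Z$, convexity yields
$$\Delta_{k+M}\le\langle\nabla F_N(z'),z'-\hat z_N\rangle\le C\delta X\,|z'-\hat z_N|. \tag{9}$$
The middle term equals
$$\langle b,z'-\hat z_N\rangle-1+\int_NP_{\hat z_N}x'\ \ge\ cX-C.$$
For small $\delta$ this forces $X\le C$. Now (5) and (9) give (7).

Keeping a single grid point in (4), we obtain $\Delta_k-\Delta_{k+M}\ge\min\{1,\delta^2\}/(8n)$. Together with (7), this proves (a).

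For (b), let $l\ge k$ be the first step with $\delta_l\ge\min\{\delta,1/2\}$. By (8), $x^l\le2^MQ$, so $\delta_l\le CQ|c_l|$. Since $x^l\ge c$, the right side of (4) at step $l$ is at least $c\min\{1,c_l^2\}$. Hence $\Delta_k-\Delta_{k+M}$ is at least a constant, depending on $Q$, times $\min\{1,\delta^2\}$. Apply (7) again. □

**Theorem 1.** *In every dimension, Algorithms 1 and 2 satisfy $K_N(\eta)\le C(n+\log(1/\eta))$ for $0<\eta<1$.*

*Proof.* By Proposition 3(a), after $Cn$ steps $\Delta_k$ is so small that (6) bounds $x^k$ by a constant from then on. Proposition 3(b) and (6) finish the proof. □

## 4. THE CASE OF DIMENSION ONE OR TWO

The following proposition is a discrete form of the nonintegrability argument behind the existence theorems of [4,12].

**Proposition 4.** *Let $d\le2$, let $a\ge0$ be continuous with $a(\theta_0)>0$, and let $R,B>0$. There is $p>0$ such that, for all large $N$, the conditions $|z|\le R$, $P_z>0$ on $G_N$ and $\int_Na/P_z\le B$ imply $P_z(\theta_0)\ge p$.*

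*Proof.* Otherwise there are counterexamples with $N\to\infty$ and $z\to\bar z$, where $P_{\bar z}\ge0$ on $T$ and $P_{\bar z}(\theta_0)=0$. For each $t>0$ we eventually have $P_z\le P_{\bar z}+t$, whence $\int a/(P_{\bar z}+t)\le B$. Thus $\int a/P_{\bar z}\le B$. But $P_{\bar z}(\theta)\le C|\theta-\theta_0|^2$, and $|\theta-\theta_0|^{-2}$ is not integrable near $\theta_0$. □

**Theorem 2.** *Let $d\le2$. Suppose that either*

(a) *the sign condition (2) holds and Algorithm 1 or 2 is used, or*

(b) *some row is strictly positive, and Algorithm 1 is used with $\alpha_k=1$ on that row.*

*Then, for every admissible start, $K_N(\eta)\le C(1+\log(1/\eta))$ for $0<\eta<1$.*

*Proof.* Let $R$ bound $|z^k|$, and fix $\theta\in T$.

In case (a), a step that lowers $P_{z^k}(\theta)$ has $c_ka_i(\theta)>0$. Then $c_k$ has the sign of $b_i$, and Proposition 1(a) gives $\int_N|a_i|x^{k+1}\le|b_i|$. Proposition 4 bounds the new value at $\theta$ from below. Consequently there is $p(\theta)>0$ such that all iterates satisfy
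$$P_{z^k}(\theta)\ge p(\theta)\qquad\text{for }N\ge N_0(\theta). \tag{10}$$

In case (b), each step on the positive row ends with $\int_Na_ix^{k+1}\le b_i$. So (10) holds for the iterates produced by these steps.

The compact set $\{z\mid |z|\le R,\ \min_TP_z\le0\}$ is covered by the open sets $\{z\mid P_z(\theta)<p(\theta)\}$. Choose a finite subcover, indexed by $\theta_1,\dots,\theta_J$. On the compact set
$$\{z\mid |z|\le R,\ P_z(\theta_j)\ge p(\theta_j),\ 1\le j\le J\}$$
the function $\min_TP_z$ is positive, hence at least some $1/Q$.

For $N\ge\max_jN_0(\theta_j)$, one of any $M$ consecutive steps therefore produces an iterate with $x^k\le Q$. By Proposition 3(b), $\Delta_k$ decreases by a fixed factor every $2M$ steps. □

Case (b) includes unrelaxed spectral estimation from covariances in one and two dimensions, where the variance constraint has the row $1$.

## 5. THE CASE OF DIMENSION THREE OR MORE

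Call $\bar z$ *nondegenerate* if $P_{\bar z}\ge0$ on $T$ and its Hessian is positive definite at each of its zeros. There are then finitely many zeros, and $1/P_{\bar z}$ is integrable when $d\ge3$. The set $Z$ plays no part in the next proposition.

**Proposition 5.** *Let $d\ge3$, let $\bar z$ be nondegenerate, and suppose that $\int a_i/P_{\bar z}<b_i$. There are $r,L>0$ such that, for large $N$, a descent step on row $i$ starting within distance $r$ of $\bar z$ increases $z_i$ by at most $L/n$.*

*Proof.* Otherwise there are descent steps with $N\to\infty$, starting points tending to $\bar z$, and increments $t>0$ with $nt\to\infty$. By shortening them we may assume $t\to0$. Their end points $z$ tend to $\bar z$. With $P=P_z$, they satisfy
$$\int_Na_i/P\ge b_i,\qquad a_i/P\le1/t\ \text{ on }G_N.$$
The second inequality holds because $P-ta_i>0$ on the grid.

Surround the zeros of $P_{\bar z}$ by balls of small radius $\zeta$. Outside the balls, $a_i/P\to a_i/P_{\bar z}$ uniformly.

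Inside a ball, $P$ is uniformly strongly convex and eventually has an interior minimizer $\theta'$. Positivity at the nearest grid point gives $P(\theta')\ge-C/N^2$. Hence $P(\theta)\ge c|\theta-\theta'|^2$ whenever $|\theta-\theta'|\ge C'/N$, for a suitable constant $C'$.

Grid points of this kind contribute at most $C\zeta^{d-2}$ to $\int_Na_i/P$. The remaining ones are bounded in number and contribute at most $C/(nt)\to0$. Letting $N\to\infty$ and then $\zeta\to0$, we get $b_i\le\int a_i/P_{\bar z}$, a contradiction. □

**Theorem 3.** *Let $d\ge3$. Suppose that for some nondegenerate $\bar z\in Z$, $P_{\bar z}$ has a zero $\theta_0$ with $b_ia_i(\theta_0)>0$ for all $i$. Then there is a nonempty set of admissible starts, relatively open in $Z$, with the following property. From each of them, every sequence of descent steps in $Z$ satisfies*
$$E_k\ge\eta_0\qquad\text{for all }k\le cn, \tag{11}$$
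*where $c,\eta_0>0$ do not depend on $N$ or on the sequence.*

*Proof.* Change the signs of $a_i,b_i,z_i$ simultaneously where necessary, so that all $b_i$ and $a_i(\theta_0)$ are positive. Replace $\bar z$ by a large multiple, so that $\int a_i/P_{\bar z}<b_i$ for all $i$. Take $r<|z^*-\bar z|/2$ and $L$ for which Proposition 5 holds for every row.

Suppose that $z^0,\dots,z^{k-1}$ lie within $r$ of $\bar z$. The sum $U_+$ of all increases of coordinates in the first $k$ steps is at most $Lk/n$. Let $U_-$ be the sum of all decreases. Since $P_{z^k}$ is positive on the grid and $z^k$ is bounded,
$$-o(1)\le P_{z^k}(\theta_0)\le P_{z^0}(\theta_0)+U_+\max_ia_i(\theta_0)-U_-\min_ia_i(\theta_0),$$
where $o(1)\to0$ as $N\to\infty$, uniformly in $k$. As $P_{\bar z}(\theta_0)=0$, it follows that
$$|z^k-\bar z|\le C_1\big(|z^0-\bar z|+k/n\big)+o(1),$$
with $C_1\ge1$ independent of $z^0$.

If $|z^0-\bar z|<r/(3C_1)$, induction keeps $z^k$ within $r$ of $\bar z$ for all $k\le rn/(3C_1)$. Then (6) gives (11). Admissible starts of this kind exist on the segment from $\bar z$ to $z^*$. □

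For an example, let $\omega=\sum_l(1-\cos\theta_l)$ and
$$a_1=-1,\qquad a_2=1+\omega,\qquad I=\{1,2\},\qquad b_i=\int\frac{a_i}{1+2\omega}.$$
Here (2) holds, $z^*=(1,2)$, and we may take $\bar z=(1,1)$. On these two inequalities both algorithms are mesh independent for $d\le2$. For $d\ge3$ they need exactly order $n$ steps from an open set of starts.

Theorem 3 also applies, with $P_{\bar z}=\omega$, to equality constraints on cosine rows that include $1,\cos\theta_1,\dots,\cos\theta_d$, provided the prescribed covariances are positive.

The start need not be contrived. Let $d=3$, $C_l=\cos\theta_l$ and $I=\emptyset$, and take
$$a_0=1,\qquad a_1=\frac{C_1+C_2+C_3}3,\qquad a_2=\frac{C_1C_2+C_1C_3+C_2C_3}3,\qquad a_3=C_1C_2C_3.$$
These rows measure the variance of a random field and the mean covariances of a voxel with its face, edge and corner neighbors. The data $b=(1,\gamma,\gamma^2,\gamma^3)$ have as solution the separable Markov spectrum
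$$x^*=\prod_{l=1}^3\frac{1-\gamma^2}{1+\gamma^2-2\gamma C_l}.$$
Expanding $1/x^*$ shows that $z_2^*>0$.

**Theorem 4.** *For this problem with $0.95\le\gamma<1$, every sequence of descent steps from the flat spectrum $x^0=1$ satisfies (11).*

*Proof.* The numbers $W_i=\int1/(1-a_i)$, $i=1,2,3$, are Watson's integrals [18]:
$$W_1=1.516\ldots,\qquad W_2=1.344\ldots,\qquad W_3=1.393\ldots.$$
Let $R\ge1$ bound $|z^k|$, and consider the compact set
$$\mathcal K=\{z\mid 1\le z_0\le4R,\ \ z_1,z_2,z_3\le0,\ \ z_0+z_1+z_2+z_3\ge0\}.$$
For $z\in\mathcal K$, the function $P_z/z_0$ is a convex combination of $1,\,1-a_1,\,1-a_2,\,1-a_3$. These are nonnegative with nondegenerate zeros, so $z$ is nondegenerate. By convexity, $\int1/P_z\le1.52/z_0$.

Since $\int P_z=z_0$, Jensen's inequality gives
$$\int\frac{1-a_i}{P_z}\ge\exp\Big(\int\log(1-a_i)-\int\log P_z\Big)\ge\frac1{W_iz_0}.$$
Hence $\int a_i/P_z\le1.52-1/W_i$. This is less than $0.87$ for $i=1$ and less than $0.81$ for $i=2,3$, so it is less than $\gamma^i$.

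By Proposition 5 and compactness, there are $r,L>0$ such that a descent step starting within $r$ of $\mathcal K$ increases $z_1$, $z_2$ or $z_3$ by at most $L/n$.

A step that lowers $z_0$ ends with $\int_Nx\le1$, and then $z_0=\int_NP_z\ge1$. Thus $z_0^k\ge1$ for all $k$. Also $\sum_iz_i^k=P_{z^k}(0)>0$.

Suppose that $z_i^k\le Lk/n$ for $i=1,2,3$. Transferring the positive parts of these coordinates to $z_0^k$ produces a point of $\mathcal K$ within $6Lk/n$ of $z^k$. By induction, the bound $z_i^k\le Lk/n$ therefore holds for all $k\le rn/(6L)$. In particular $z_2^k\le z_2^*/2$ for $k\le cn$, and (6) gives (11). □

For strictly positive rows there is an exact criterion in any dimension. It is an integrability condition of the kind used in [4] to guarantee existence of solutions, and it does not involve $b$.

**Proposition 6.** *Let all rows be strictly positive, let $I=\emptyset$, and use Algorithm 1 with $\alpha_k=1$ and cyclic control. Then $K_N(\eta)$ is bounded in $N$, for every admissible start and every $\eta>0$, if and only if $\int1/P_z=\infty$ whenever $P_z\ge0$ has a zero.*

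*Proof.* For strictly positive $a$, the stated condition is all that the proof of Proposition 4 needs from $d\le2$. Sufficiency follows as in Theorem 2.

Conversely, suppose that $P_{\bar z}\ge0$ has a zero and $\int1/P_{\bar z}<\infty$. Scale $\bar z$ so that $\int a_i/P_{\bar z}<b_i$ for all $i$.

Let $\tilde z\to\bar z$ as $N\to\infty$, and consider the line $\tilde z+te^i$. For fixed $t>0$, eventually $\partial_iF_N>0$ at this point. For fixed $t<0$, the point eventually lies outside the domain. Hence the minimizer of $F_N$ on the line tends to $\bar z$.

Start from $z^0=\bar z+e^{i(0)}$. By induction, $z^k\to\bar z$ as $N\to\infty$ for each fixed $k\ge1$. By (6), $K_N(\eta)\to\infty$ for small $\eta$. □

## 6. THE CASE OF ROWS THAT CHANGE SIGN

We now show that Theorem 2 fails without its hypotheses (a) and (b). Let $N$ be even or infinite. Define functions $\rho,w,u$ and an involution $\iota$ of $T$ as follows.

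For $d=1$:
$$\rho=|\sin\theta|,\qquad w=\frac{1+\cos\theta}2,\qquad u=w\sin\theta,\qquad\iota\theta=-\theta.$$
For $d=2$:
$$\rho=\frac{\sin^2\theta_1+\sin^2\theta_2}2,\quad w=\frac{1+\cos\theta_1\cos\theta_2}2,\quad u=w\rho\cos\theta_1,\quad\iota\theta=\theta+(\pi,\pi).$$
In both cases $\iota$ preserves $G_N$, $\rho$ and $w$, and reverses the sign of $u$. Also $|u|\le w\rho$. The zeros of $\rho$ are grid points, at which $w$ is $0$ or $1$.

Take $I=\emptyset$ and the trigonometric polynomials
$$a_1=u,\qquad a_2=4w-1,\qquad a_3=u+\rho^2,\qquad a_4=3-4w, \tag{12}$$
with $b_i=\int a_i$. Thus $b=(0,1,b_3,1)$, where $b_3=1/2$ for $d=1$ and $b_3=5/16$ for $d=2$. Since $a_2+a_4=2$, assumption (*ii*) holds with $x^*=1$.

We write elements of the row space as
$$P=h_1w+h_2(1-w)+vu+\kappa\rho^2,\qquad S=h_1+3h_2.$$

**Theorem 5.** *Let $d=1$ or $2$. Apply Algorithm 1 to (12), with $\alpha_k=1$ and the cyclic order $1,2,3,4$. Take any admissible start with $|\kappa-40|\le1$ and $S$ sufficiently small, for instance $x^0=1/(h+40\rho^2)$ with small $h>0$. Then:*

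(a) *The lower bound (11) holds for all large even $N$.*

(b) *For $N=\infty$ every step exists, and $x^k\to1/(\kappa_\infty\rho^2)$ off the zeros of $\rho$, where $30\le\kappa_\infty\le50$. In particular $\int x^k\to\infty$, although the constraints imply $\int x=1$.*

The iterates have peaks at the zeros of $\rho$, of two kinds: those with $w=1$ and those with $w=0$. Rows 1 and 3 alternately lower and raise the peaks of the first kind. Rows 2 and 4 restore the balance between the two kinds, and in doing so they reduce $S$. We first compute the moments of sharply peaked functions.

**Proposition 7.** *Consider a sequence of grids, scales $\sigma>0$ and functions $P$ such that*
$$\sigma\to0,\qquad n^2\sigma\to\infty,\qquad\kappa\to\bar\kappa>0,\qquad h_j/\sigma\to H_j,\qquad v/\sqrt\sigma\to V.$$
*Suppose that $Y=H_1-V^2/(4\bar\kappa)>0$ and $H_2>0$. Then eventually $P>0$ on $T$, and*
$$\sqrt\sigma\int_N\frac wP\to\frac1{2\sqrt{\bar\kappa Y}},\qquad\sqrt\sigma\int_N\frac{1-w}P\to\frac1{2\sqrt{\bar\kappa H_2}},$$
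$$\int_N\frac{\rho^2}P\to\frac1{\bar\kappa},\qquad\int_N\frac uP\to-\frac V{4\bar\kappa\sqrt{\bar\kappa Y}}.$$

*Proof.* Since $Y,H_2>0$, eventually
$$P\ge w(h_1-|v|\rho+\kappa\rho^2)+(1-w)(h_2+\kappa\rho^2)\ge c(\sigma+\rho^2). \tag{13}$$
So $\rho^2/P$ is bounded, and it converges to $1/\bar\kappa$ uniformly away from the zeros of $\rho$. This proves the third limit.

Near a zero $\theta_0$ of $\rho$, put $\theta=\theta_0+\sigma^{1/(2d)}\xi$. The mesh in $\xi$ is $2\pi(n^2\sigma)^{-1/(2d)}\to0$, and the normalized measure becomes $\sqrt\sigma\,d\xi/(2\pi)^d$. The quotient $\rho/\sqrt\sigma$ tends locally uniformly to $|\xi|$ for $d=1$ and to $|\xi|^2/2$ for $d=2$.

Call this limit $|\tau|$. Give $\tau$ the sign of $\xi$ when $d=1$, and the sign of $\cos\theta_1$ at $\theta_0$ when $d=2$. In either dimension, the zeros of each kind together produce the line $\tau\in\mathbb R$ with measure $d\tau/(2\pi)$.

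At the zeros with $w=1$,
$$P/\sigma\to q(\tau)=H_1+V\tau+\bar\kappa\tau^2,\qquad u/\sqrt\sigma\to\tau.$$
At those with $w=0$, we have $P/\sigma\to H_2+\bar\kappa\tau^2$ and $u/\sqrt\sigma\to0$.

By (13), $\sigma/P\le C/(1+\tau^2)$ in fixed neighborhoods of the zeros. This majorant is integrable and radially decreasing in $\xi$, so the Riemann sums converge to the corresponding integrals. The rest of $T$ contributes $O(\sqrt\sigma)$. The first two limits now follow from $\int_{\mathbb R}d\tau/q=\pi/\sqrt{\bar\kappa Y}$ and its analogue for $H_2$.

Finally, symmetrizing under $\iota$ gives
$$\int_N\frac uP=-v\int_N\frac{u^2}{P\cdot(P\circ\iota)}.$$
The same majorant applies to $\sigma$ times the last integrand. The limit is therefore
$$-\frac V{2\pi}\int_{\mathbb R}\frac{\tau^2\,d\tau}{q(\tau)q(-\tau)}=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\tau\,d\tau}{q(\tau)}=-\frac V{2\bar\kappa}\cdot\frac1{2\sqrt{\bar\kappa Y}}.\qquad\square$$

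**Proposition 8.** *There are $S_0,L,C>0$ with the following property, for $N$ large and even or $N=\infty$. A cycle that starts with $30\le\kappa\le50$ and $S\le S_0$ is well defined, and it ends with values $\kappa',S'$ satisfying*
$$|\kappa'-\kappa|\le C(\sqrt S+1/n),\qquad S'\le9S,\qquad S'\le0.98\,S\ \text{ if }n^2S\ge L.$$

*Proof.* The four steps act as follows.

- Step 1 changes only $v$. By the symmetry $\iota$, it sets $v=0$.
- Step 2 moves $(h_1,h_2)$ along $(3,-1)$, and so preserves $S$.
- Step 3 moves $(v,\kappa)$ along $(1,1)$.
- Step 4 moves $(h_1,h_2)$ along $(-1,3)$.

The numbers $h_1,h_2$ are values of $P$ at grid points, so they stay positive. Step 4 preserves $3h_1+h_2\le3S$, and this gives $S'\le9S$.

Next, $\kappa'-\kappa$ is the value of $v$ after step 3. Let $\theta$ be the first grid point on the positive first coordinate axis with $\rho(\theta)\ge\sqrt S$. For $N=\infty$ take $\rho(\theta)=\sqrt S$. At this point $\rho\le C(\sqrt S+1/n)$, and $u-\rho^2\ge\rho/2$ if $S_0$ is small and $N$ is large. Positivity of $P$ at $\theta$ and $\iota\theta$ after step 3 gives
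$$|v|(u-\rho^2)\le S+50\rho^2.$$
Hence $|v|\le102\rho$, which proves the first assertion.

For the last assertion it suffices, by compactness, to show that $\limsup S'/S\le35/36$ along every sequence of cycles with $S\to0$, $n^2S\to\infty$ and $\kappa\to\bar\kappa\in[30,50]$. Apply Proposition 7 with $\sigma$ equal to the initial value of $S$.

Each step solves a strictly monotone equation on a line. Each limiting equation below changes sign at a root with $Y,H_2>0$. Evaluating on either side of that root shows that the actual root exists, also when $N=\infty$, and that it converges to the limiting root after rescaling.

*Step 2.* Here $V=0$, $H_1+3H_2=1$ and $a_2=3w-(1-w)$. After multiplication by $\sqrt\sigma$, the equation tends to $3/\sqrt{H_1}=1/\sqrt{H_2}$. Thus $H_1=3/4$ and $H_2=1/12$.

*Step 3.* The limiting equation is
$$-\frac V{4\bar\kappa\sqrt{\bar\kappa Y}}+\frac1{\bar\kappa}=b_3,\qquad Y=\frac34-\frac{V^2}{4\bar\kappa}.$$
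Its solution has $Y=3\mu/4$, where $\mu=1/(1+4(b_3\bar\kappa-1)^2)$. Since $b_3\bar\kappa\ge75/8$, we have $\mu<1/162$.

*Step 4.* The pair $(Y,H_2)$ becomes $(3\mu/4+t,\ 1/12-3t)$. Since $a_4=-w+3(1-w)$, the limiting equation says that the second entry is nine times the first. Hence
$$t=\frac{1-81\mu}{144}>\frac1{288},\qquad \frac{S'}S\to1-8t<\frac{35}{36}.\qquad\square$$

*Proof of Theorem 5.* Let $S^{(l)},\kappa^{(l)}$ be the values after $l$ cycles, with $S^{(0)}\le S_0$ and $9L/n^2\le S_0$. As long as $\kappa$ has stayed in $[30,50]$, Proposition 8 gives by induction
$$S^{(l)}\le\max\{0.98^lS^{(0)},\,9L/n^2\},\qquad|\kappa^{(l)}-\kappa^{(0)}|\le C\big(\sqrt{S^{(0)}}+l/n\big).$$
If $S^{(0)}$ is small, $\kappa$ therefore stays in $[30,50]$ for $cn$ cycles. The solution $x^*$ has $\kappa=0$, so (6) gives (a).

For $N=\infty$ the estimates hold for all $l$. Then $h_1,h_2,v\to0$ and $\kappa$ converges. The function $\rho^{-2}$ is not integrable, so Fatou's lemma completes (b). □

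Replacing $a_4$ by $(a_2+a_4)/2=1$ gives an equivalent system to which Theorem 2(b) applies. Mesh independence thus depends on how the constraints are written, and not only on the feasible set.

## 7. THE BOUNDED ALGORITHM

The failures above can be removed within the framework of [7]. Let $Q>\max_Tx^*$, and adjoin to (1) the $n$ inequalities $x(\theta)\le Q$, $\theta\in G_N$. For large $N$ they are inactive at the solution. Visit all of them, without relaxation, at the start and after each step on an original row.

If $y(\theta)\ge0$ denotes the multiplier of the bound at $\theta$, then $1/x=P_z+y$. In either algorithm the visit sets $y=\max\{0,1/Q-P_z\}$. This costs $O(n)$ operations, and the multipliers need not be stored.

**Algorithm 3 (bounded algorithm).** Put $x^k=1/\max\{P_{z^k},1/Q\}$. Compute $\beta_k$ from $x^k$ as in Algorithm 1 or, under (2), as in Algorithm 2. Update $z^k$ by (3).

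In the dual, this amounts to modifying the logarithm below a threshold, a device also used in empirical likelihood [15].

**Theorem 6.** *Let $Q>\max_Tx^*$. In every dimension and from every admissible start, Algorithm 3 satisfies $K_N(\eta)\le C(1+\log(1/\eta))$ for $0<\eta<1$. Here $C$ and the threshold for $N$ may also depend on $Q$.*

*Proof.* Replace $F_N$ by
$$\tilde F_N(z)=\langle b,z\rangle+\int_N\ell(P_z),\qquad\ell(t)=\min_{y\ge0,\ t+y>0}\{Qy-\log(t+y)\}.$$
The function $\ell$ is convex and differentiable on $\mathbb R$, with $\ell'(t)=-1/\max\{t,1/Q\}$. Hence $\partial_i\tilde F_N(z^k)=b_i-\int_Na_ix^k$, as before.

We check the ingredients of Proposition 3(b).

- Proposition 1 used only $x^k>0$ and the formulas for the step, so it is unchanged.
- On a fixed ball about $z^*$ we have $\tilde F_N=F_N$. So Proposition 2 holds for $\tilde F_N$, with the same $\hat z_N$.
- Using the minimizing $y$ for $z^k$ as a trial value for $z^{k+1}$ gives (4), with its equality replaced by "$\ge$". Hence (5) and the upper bound in (6) hold.
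- The map $t\mapsto\max\{t,1/Q\}$ is nonexpansive, so (8) holds.
- The bound on $X$ in (9) is now immediate, since $X\le1+Q$.

Proposition 3(b) therefore holds for Algorithm 3. Its hypothesis $x^k\le Q$ is satisfied at every step, so $\Delta_k$ decreases geometrically at a rate independent of $N$. The upper bound in (6) completes the proof. □
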